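# The Price of the ℓ₁ Constraint in Bilinear Matching: A Sharp Two-Term Law with Matching NP-Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized Mapping to Latent Structures (RMLS) matches queries and documents through two linear mappings whose rows obey both an ℓ₁ and an ℓ₂ constraint. We determine how much of the alignment objective the ℓ₁ constraint can cost, and how much of that cost a larger latent space can recover. Normalize the ℓ₂ bounds to 1, let both ℓ₁ bounds be $\lambda$, and put $D=\pi\lambda^2/2$. For data with signed (for example, centered) features, the worst-case fraction of the objective lost is

$$\frac1D+\Big(\sqrt{2(\pi-3)}+o(1)\Big)\frac{\sqrt{\log D}}{D^{3/2}}\qquad(\lambda\to\infty),$$

uniformly over all latent dimensions $d\ge D$. Semidefinite programming followed by randomized rounding attains this guarantee with fewer than $D$ dimensions. For each large $\lambda$, a single instance shows that no number of further dimensions improves either term. It is also NP-hard to approximate the constrained RMLS program with a smaller constant in either term, even when it has an optimal solution of rank one.

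**Keywords:** bilinear matching, regularized mapping to latent structures, Grothendieck inequality, hardness of approximation

## 1. Introduction

A common way to compare objects of different types is to embed them in one latent space and take a dot product. In web search the embeddings have millions of rows, so the cost of each row matters. One can limit this cost by choosing a small latent dimension. Alternatively, one can choose a large dimension and ask that the rows be sparse.

Wu, Lu and Li (2013) take the second route. Their model, RMLS, maximizes the alignment between matching scores and observed responses, subject to an ℓ₁ and an ℓ₂ bound on every row. They bound its generalization error and report that its accuracy increases with the latent dimension. Their analysis leaves open how much alignment the ℓ₁ bound gives up, whether extra dimensions can restore it, and how well the nonconvex training program can be solved.

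We answer these questions in the worst case over signed data, for large ℓ₁ budgets. Let $\lambda$ be the ratio of the ℓ₁ bound to the ℓ₂ bound, taken equal on the two sides. The ℓ₁ constraint is redundant in $\lfloor\lambda^2\rfloor$ dimensions, so known results on rank constraints bound the relative loss by $(1+o(1))/\lambda^2$. The corresponding lower bounds tend to zero as the dimension grows. They therefore allow the possibility that wide sparse models lose far less.

We show that the available improvement is asymptotically a factor of $\pi/2$. With $D=\pi\lambda^2/2$, the loss is the reciprocal of

$$D-\big(\sqrt{2(\pi-3)}+o(1)\big)\sqrt{D\log D}.$$

The first term is the dimension in which a random unit vector has ℓ₁ norm about $\lambda$. The second is the margin needed because that norm fluctuates.

The paper contributes: 1) a rounding algorithm with this guarantee; 2) an instance on which no latent dimension does better; and 3) an NP-hardness result with the same two terms. We also obtain the leading term for unequal ℓ₁ budgets and for rows with at most $k$ nonzero entries.

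## 2. Related Work

Without its ℓ₁ constraint, RMLS is the rank-constrained Grothendieck problem. Briët et al. (2010, 2011, 2014) show that rank $d$ loses a $\Theta(1/d)$ fraction of the semidefinite optimum in the worst case. Our constraint does not bound the rank and is not invariant under rotations. We know of no earlier lower bound for it that is sharp at unrestricted dimension.

Our rounding starts from the normalized Gaussian projection used by Briët et al. (2010). We analyze it by the method of Rietz (1974), which Alon and Naor (2006) made algorithmic. What we add is the choice of dimension and a correction for infeasible rows whose cost is quadratic in its size.

Lower bounds on Grothendieck's constant use operators built from projections onto polynomials of fixed degree (Davie, 1984; Reeds, 1991; Khot and O'Donnell, 2009). Jones and Malavolta (2026) improve the Davie–Reeds bound by adding a degree-three projection; see also Heilman (2026) and Saha et al. (2026). We use an operator of this kind. Our main work is to show that its near-optimal solutions are close to normalized Gaussian vectors, and then to prove a sharp ℓ₁ inequality for such vectors with arbitrary covariance.

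For $d=1$, Raghavendra and Steurer (2009) identify the Unique Games hardness threshold with the semidefinite gap. Our reduction instead follows the Smooth Label Cover framework of Guruswami et al. (2012) and Briët, Regev and Saket (2017), including their decoding argument. Bhattiprolu et al. (2022) previously extended that framework beyond positive semidefinite operators.

## 3. A Framework for Measuring the Cost of Regularization

We write $|z|$ for the Euclidean norm, $|z|_1$ for the ℓ₁ norm, and $B_1$ for the ℓ₁ unit ball. We put $\nu(z)=z/|z|$, with $\nu(0)=0$. For a random vector, $\|X\|=(\mathbb E|X|^2)^{1/2}$. Logarithms are natural, and implied constants never depend on the latent dimension.

### 3.1 Model

Given queries $x_i$, documents $y_{ij}$ and responses $r_{ij}\ge0$, the alignment objective depends on the data only through

$$A=(a_{uv})=\frac1{n^x}\sum_{i=1}^{n^x}\frac1{n_i^y}\sum_{j=1}^{n_i^y}r_{ij}\,x_iy_{ij}^\top .$$

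After rescaling the ℓ₂ bounds to 1, program (3) of Wu et al. (2013) with equal budgets $\lambda\ge1$ becomes

$$\mathrm{OPT}_{\lambda,d}(A)=\max\Big\{\sum_{u,v}a_{uv}\langle l_{xu},l_{yv}\rangle:\ \text{every row }l\in\mathbb R^d\text{ has }|l|\le1,\ |l|_1\le\lambda\Big\}.\tag{1}$$

Let $\mathrm{SDP}(A)$ be the maximum with no ℓ₁ constraint and no limit on the dimension. It is the value of a semidefinite program and is attained at unit vectors. Square-integrable random vectors form a Hilbert space, so

$$\Big|\sum_{u,v}a_{uv}\,\mathbb E\langle X_u,Y_v\rangle\Big|\le \mathrm{SDP}(A)\,\max_u\|X_u\|\,\max_v\|Y_v\|.\tag{2}$$

Our results are stated in terms of

$$\mu=\sqrt{2/\pi},\qquad D=\lambda^2/\mu^2,\qquad\kappa=\sqrt{2(\pi-3)},\qquad\Delta(a)=\frac1D+a\frac{\sqrt{\log D}}{D^{3/2}}.$$

### 3.2 Special Cases

If $A$ is entrywise nonnegative, setting every row equal to the same basis vector attains $\mathrm{SDP}(A)$. The ℓ₁ constraint then costs nothing, and the program has a degenerate optimum. The question is therefore of interest only for signed matrices.

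Centering the features already produces all the matrices we need. Suppose that $A$ is $N\times N$ with zero row and column sums. Use the centered indicator features $e_u-\mathbf 1/N$ and $e_v-\mathbf 1/N$, and observe every pair $(u,v)$ with response $1+ca_{uv}$. For small $c>0$ the responses are positive, and the data matrix is a positive multiple of $A$. All our hard instances have this form.

## 4. Rounding to Regularized Mappings

Fix $a'>\kappa$ and put

$$n=\big\lfloor D-a'\sqrt{D\log D}\big\rfloor,\qquad t=\frac{\log D}{\sqrt D}.$$

Let $\psi$ apply the soft threshold $z\mapsto\operatorname{sign}(z)\max(|z|-t,0)$ to each coordinate. For $g\in\mathbb R^n$, let $f(g)$ be the first vector in the list

$$\nu(g),\quad\nu(\psi(g)),\quad0$$

whose ℓ₁ norm is at most $\lambda$.

**Algorithm 1** Rounding

1. Solve the semidefinite program to relative accuracy $D^{-2}$, obtaining unit vectors $p_u$ and $p'_v$.
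2. Draw a matrix $\Gamma$ with $n$ rows and independent standard Gaussian entries.
3. Output $l_{xu}=f(\Gamma p_u)$ and $l_{yv}=f(\Gamma p'_v)$, padded with zeros.

The second entry of the list moves an infeasible row along the sphere. Shrinking the row instead would have a cost linear in the violation, which is too large for our choice of $n$.

**Theorem 1** *Fix $a>a'>\kappa$. For all sufficiently large $\lambda$, every $d\ge D-\kappa\sqrt{D\log D}$ and every $A$, Algorithm 1 returns in randomized polynomial time a feasible solution of (1) with expected value at least $(1-\Delta(a))\,\mathrm{SDP}(A)$.*

## 5. Lower Bound Analysis

We now show that both terms of Theorem 1 are optimal, first for the model and then for efficient algorithms. Proofs are in Appendix B.

Both results use one family of matrices. Let $V$ be a finite set, and give $\Omega=V\times\{\pm1\}^m$ the uniform measure. Let $\mathcal E$ be a subspace of the functions

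$$(v,\omega)\mapsto\sum_{i=1}^m b_{v,i}\,\omega_i,$$

and let $P$ be the orthogonal projection onto $\mathcal E$. Let $\Pi_3$ project onto Fourier degree three in $\omega$, separately for each $v$. Define

$$T=P-(1-\varepsilon)\Pi_3,\qquad A=T/|\Omega|,\tag{3}$$

where $\varepsilon$ is a rational number of order $D^{-1/2}$, specified in Lemma 3.

A solution of (1) is a pair of functions $F,G:\Omega\to\mathbb R^d$, and its value is $\mathbb E\langle F,TG\rangle$. The operator $T$ is symmetric, annihilates constants and has norm at most 1. In particular, $\mathrm{SDP}(A)\le1$.

We divide the loss $1-\mathbb E\langle F,TG\rangle$ into two parts. The projection $P$ rewards linear functions. When their coefficients are small, these behave like Gaussian vectors with some covariance $\Sigma$ of trace one. Moving such a vector onto the unit sphere costs $\operatorname{tr}\Sigma^2$, which favors many coordinates. Moving it into $\lambda B_1$ has a second cost, which favors few. Minimizing the sum over all covariances gives the next two theorems.

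**Theorem 2** *Fix $0<a<\kappa$. For every sufficiently large $\lambda$ there is a nonzero matrix $A$ such that*

$$\mathrm{OPT}_{\lambda,d}(A)\le(1-\Delta(a))\,\mathrm{SDP}(A)\qquad\text{for all }d.$$

**Theorem 3** *Fix $0<a<\kappa$ and a sufficiently large $\lambda$. Given a rational matrix $A$, it is NP-hard to distinguish between the following cases:*

1. $\mathrm{OPT}_{1,1}(A)=\mathrm{SDP}(A)=1$;
2. $\mathrm{OPT}_{\lambda,d}(A)\le1-\Delta(a)$ *for all $d$.*

Theorems 1–3 immediately give the full law.

**Theorem 4** *As $\lambda\to\infty$, uniformly over $d\ge D-\kappa\sqrt{D\log D}$,*

$$\inf_{A\ne0}\frac{\mathrm{OPT}_{\lambda,d}(A)}{\mathrm{SDP}(A)}=1-\frac1D-(\kappa+o(1))\frac{\sqrt{\log D}}{D^{3/2}}.$$

*Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best approximation ratio for (1) achievable in randomized polynomial time has the same expansion.*

To first order, a constraint on one side is already enough to cause the whole loss. The same method covers exact sparsity.

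**Theorem 5** *Require all rows to have Euclidean norm at most 1. Replace the ℓ₁ constraints in (1) by one of the following constraints, imposed on the query rows only:*

- *ℓ₁ norm at most $\lambda$, with $D=\pi\lambda^2/2$;*
- *at most $k$ nonzero entries, with $D=k$.*

*For every fixed $0<\eta<1$ and all sufficiently large $D$, Theorems 2 and 3 hold with $(1-\eta)/D$ in place of $\Delta(a)$. Conversely, for $d\ge D$, expected value $(1-(1+\eta)/D)\,\mathrm{SDP}(A)$ is attainable in randomized polynomial time, even when the constraint is imposed on both sides.*

Thus the smaller of two unequal ℓ₁ budgets determines the leading term. Also, $k$ nonzero entries chosen from any number of coordinates give the same first-order guarantee as $k$ fixed coordinates.

## 6. Conclusion

On worst-case signed data, a large ℓ₁ budget $\lambda$ lets RMLS make use of slightly fewer than $\pi\lambda^2/2$ latent dimensions. We have found the resulting loss to two terms, and shown that the same terms govern the approximability of the training program. These results concern the constrained program and its alignment objective. They do not address the penalized variant that Wu et al. (2013) solve in practice, and they do not exclude gains from wider models on particular data sets. The second term for unequal budgets remains open.

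## Appendix A. Auxiliary Facts

We use hypercontractivity on the cube (O'Donnell, 2014, Chapter 9): a polynomial $h$ of degree at most $j$ satisfies

$$(\mathbb E|h|^p)^{1/p}\le(p-1)^{j/2}\|h\|\qquad(p\ge2).$$

Minkowski's inequality extends this to vector-valued $h$.

For a scalar $z$, define $\xi(z)=|z|-\mu-\frac\mu2(z^2-1)$.

**Lemma 1** *Let $g_1,\dots,g_n$ be independent standard Gaussians. Suppose that $n=(1+o(1))D$ and $y=(\mu a/2+o(1))\sqrt{D\log D}$, where $a>0$ is fixed. Then*

$$\Pr\Big(\sum_{j=1}^n\xi(g_j)\ge y\Big)=D^{-a^2/(2\kappa^2)+o(1)}.$$

**Proof** The variable $\xi(g_1)$ is centered and has a finite moment generating function near zero. Since $\operatorname{Cov}(|g_1|,g_1^2)=\mu$, its variance is

$$(1-\mu^2)-\mu^2+\mu^2/2=1-3/\pi.$$

For $\sqrt n\ll y\ll n$, the moderate deviation theorem (Dembo and Zeitouni, 1998, Theorem 3.7.1) says that the logarithm of the probability is $-(1+o(1))y^2/(2n(1-3/\pi))$. Substituting $y$ proves the lemma. ■

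The next lemma uses the hashing map of Charikar et al. (2002).

**Lemma 2** *Let $d_0=\lceil D^4\rceil$. For all $d$ and $A$,*

$$\mathrm{OPT}_{\lambda,d}(A)\le\mathrm{OPT}_{\lambda,d_0}(A)+3D^{-2}\,\mathrm{SDP}(A).$$

*The same holds for the programs in Theorem 5.*

**Proof** Let $C$ be a $d_0\times d$ matrix whose columns are independent, uniformly random signed basis vectors. It increases neither ℓ₁ norms nor support sizes. Moreover, $\mathbb E\langle Cz,Cz'\rangle=\langle z,z'\rangle$, and $\operatorname{Var}|Cz|^2\le2/d_0$ when $|z|\le1$.

Replace each row $z$ by the feasible row $\tilde z=Cz/\max(1,|Cz|)$. Then

$$\|\tilde z-Cz\|^2\le\mathbb E(|Cz|^2-1)_+^2\le2/d_0.$$

Applying (2) once for each side, the expected objective falls by at most $2\sqrt{2/d_0}\,\mathrm{SDP}(A)$. ■

## Appendix B. Proofs of Theorems

### B.1 Proof of Theorem 1

**Proof** Let $g$ be standard Gaussian in $\mathbb R^n$. We first bound the probability $p$ that $\nu(g)$ is infeasible.

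Put $y=|g|^2/n-1$. By Bernstein's inequality, $|y|\le t$ except with probability $e^{-\Omega(\log^2D)}$. When $|y|\le t$, we have $|g|=\sqrt n\,(1+y/2+O(t^2))$. The inequality $|g|_1>\mu\sqrt D\,|g|$ then implies

$$\sum_j\xi(g_j)=|g|_1-\mu n(1+y/2)\ge\mu(\sqrt{Dn}-n)(1-t/2)-O(Dt^2).$$

The right side is $(\mu a'/2+o(1))\sqrt{D\log D}$. Since $a'>\kappa$, Lemma 1 gives $p\le D^{-1/2-c}$ for some $c>0$.

Next, a coordinate of $\psi(g)$ has mean absolute value $\mu-t+O(t^2)$ and second moment $1-2\mu t+O(t^2)$. Except with probability $e^{-\Omega(\log^2D)}$, both empirical moments are within $t/100$ of their means. In that case

$$\frac{|\nu(\psi(g))|_1}{\sqrt n}\le\mu-(1-\mu^2-0.02)\,t+O(t^2)<\mu,$$

so the second entry of the list is a feasible unit vector.

When $f(g)=\nu(\psi(g))\ne0$, we have $|f(g)-\nu(g)|\le2|g-\psi(g)|/|g|$. Hence

$$|g|-\langle f(g),g\rangle=\tfrac12|g|\,|f(g)-\nu(g)|^2\le2nt^2/|g|.$$

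Feasibility of $\nu(g)$ is independent of $|g|$, and $\mathbb E|g|^{-1}=O(n^{-1/2})$. Put $\alpha=\mathbb E\langle f(g),g\rangle/n$. Using Cauchy–Schwarz on the event $f(g)=0$, we get

$$\alpha\sqrt n\ge\frac{\mathbb E|g|}{\sqrt n}-O(t^2p)-e^{-\Omega(\log^2D)}=1-\frac1{4n}-O(D^{-3/2}).$$

The map $f$ commutes with signed permutations, so $\mathbb Ef(g)g^\top=\alpha I$. The remainder $h(g)=f(g)-\alpha g$ is therefore uncorrelated with $g$, and $\|h(g)\|^2\le1-n\alpha^2$. Since $\mathbb E[\Gamma p'_v\mid\Gamma p_u]=\langle p_u,p'_v\rangle\Gamma p_u$, the cross terms vanish and

$$\mathbb E\langle f(\Gamma p_u),f(\Gamma p'_v)\rangle=n\alpha^2\langle p_u,p'_v\rangle+\mathbb E\langle h(\Gamma p_u),h(\Gamma p'_v)\rangle.$$

By (2), the expected value of the output is at least $(2n\alpha^2-1-D^{-2})\,\mathrm{SDP}(A)$. The factor is at least $1-1/n-O(D^{-3/2})$, which exceeds $1-\Delta(a)$ for large $D$. ■

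### B.2 Proof of Theorem 2

We first work on a single cube. Call $Z(\omega)=\sum_ib_i\omega_i$ *$\tau$-flat* if every $b_i\in\mathbb R^d$ has $|b_i|\le\tau$. Given $Z$ and functions $F,G$ with values in the Euclidean unit ball, define

$$M=\tfrac12(F+G),\qquad H=\tfrac12(F-G),\qquad s=1-|M|^2-|H|^2\in[0,1],$$

$$M_3=\Pi_3M,\qquad H_3=\Pi_3H,\qquad M'=M-Z-M_3,\qquad H'=H-H_3.$$

Put $W=s+|M'|^2+|H'|^2$, and define the local loss

$$\Lambda(F,G,Z)=\mathbb EW+(2-\varepsilon)\|M_3\|^2+\varepsilon\|H_3\|^2.$$

On $\Omega$, take $Z=PM$. We have $\mathbb E\langle F,TG\rangle=\mathbb E\langle M,TM\rangle-\mathbb E\langle H,TH\rangle$, so orthogonality gives

$$1-\mathbb E\langle F,TG\rangle=\mathbb E_{v}\,\Lambda(F_v,G_v,Z_v)+\|PH\|^2.\tag{4}$$

The subscript $v$ denotes restriction to the cube at $v$. We bound $\Lambda$ through four lemmas. The first does not involve the ℓ₁ constraint.

**Lemma 3** *There is an absolute constant $C_0\ge1$ such that the following holds for large $D$ and $C_0\le\varepsilon\sqrt D\le2C_0$. Suppose that $Z$ is $(1/D)$-flat and $\Lambda\le2/D$. Put $\rho=\|Z\|^2$ and $\Sigma=\operatorname{Cov}(Z)/\rho$. Then $\rho=1+O(D^{-1/2})$, $\|H\|^2=O(D^{-1/2})$, and*

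$$\Lambda\ge\operatorname{tr}\Sigma^2+\tfrac15\big\|\rho^{-1/2}M-\nu(Z)\big\|^2-O(D^{-3/2}).$$

**Proof** Until $C_0$ is chosen, we use only $D^{-1/2}\le\varepsilon\le1$. The hypothesis gives

$$\mathbb EW\le2/D,\qquad\|M_3\|^2\le2/D,\qquad\|H_3\|^2\le2D^{-1/2}.$$

Thus $\|H\|^2=O(D^{-1/2})$, $\|M\|^2=1-O(D^{-1/2})$ and $\|M-Z\|=O(D^{-1/2})$. This proves the estimate for $\rho$.

Put $q=|Z|^2-\rho$, $\sigma=\|q\|$ and $U=qZ$. Pointwise,

$$1=|Z|^2+2\langle Z,M_3+M'\rangle+\big(|M_3+M'|^2+|H|^2+s\big).$$

The bracket lies between $0$ and $2(|M_3|^2+|H_3|^2+W)$. Multiply by $q$ and take expectations. With $q_-=\max(-q,0)$, we obtain

$$\sigma^2\le-2\mathbb E\langle U,M_3\rangle-2\mathbb E\langle U,M'\rangle+2\mathbb E\,q_-\big(|M_3|^2+|H_3|^2+W\big).\tag{5}$$

Hypercontractivity gives $\|U\|=O(\sigma)$ and

$$\mathbb E\,q_-(|M_3|^2+|H_3|^2)\le27\sigma(\|M_3\|^2+\|H_3\|^2).\tag{6}$$

Also $q_-\le\rho\le2$. So (5) implies $\sigma^2\le O(\sigma D^{-1/2})+O(1/D)$, and hence $\sigma=O(D^{-1/2})$.

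We now estimate two terms of (5) more carefully. Hypercontractivity gives $\|W\|=O(1)$ and $\Pr(|q|>1/16)=O(\sigma^8)$. By Cauchy–Schwarz,

$$2\mathbb E\,q_-W\le\tfrac18\mathbb EW+O(D^{-2}).$$

Let $K$ be the Gram matrix of the $b_i$, and let $K_0$ be its off-diagonal part. Then $\sigma^2=2\|K_0\|_F^2$. The function $U$ has components of degrees one and three only. Its linear component is $U_1=2\sum_{i,i'}(K_0)_{ii'}b_{i'}\omega_i$, so

$$\|U_1\|^2=4\operatorname{tr}(K_0KK_0)\le2(\sigma+D^{-2})\sigma^2=O(D^{-3/2}).$$

Since $M'$ has no component of degree three,

$$2|\mathbb E\langle U,M'\rangle|\le2\|U_1\|\,\|M'\|\le\tfrac14\mathbb EW+O(D^{-3/2}).$$

Substituting these estimates and (6) into (5), we find an absolute constant $C_0\ge1$ such that

$$-2\mathbb E\langle U,M_3\rangle\ge\sigma^2-\tfrac38\mathbb EW-C_0D^{-1/2}\|H_3\|^2-O(D^{-3/2}).$$

This fixes $C_0$. For $\varepsilon$ as in the statement, $\varepsilon\|M_3\|^2=O(D^{-3/2})$. We also have $\|U\|^2=\rho\sigma^2+\mathbb Eq^3=\sigma^2+O(D^{-3/2})$ and

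$$2\|M_3\|^2=2\|M_3+U/2\|^2-2\mathbb E\langle U,M_3\rangle-\tfrac12\|U\|^2.$$

Consequently,

$$\begin{aligned}\Lambda&\ge\tfrac12\sigma^2+2\|M_3+U/2\|^2+\tfrac58\mathbb EW-O(D^{-3/2})\\&\ge\tfrac12\sigma^2+\tfrac14\|M-(1-q/2)Z\|^2-O(D^{-3/2}).\end{aligned}\tag{7}$$

For the first term,

$$\tfrac12\sigma^2=\rho^2\operatorname{tr}\Sigma^2-\sum_i|b_i|^4=\operatorname{tr}\Sigma^2+O(D^{-3/2}).$$

For the second,

$$\big|(1-q/2)\sqrt{\rho+q}-\sqrt\rho\,\big|=O\big(|\rho-1||q|+q^2+|q|^3\big),$$

so $\|(1-q/2)Z-\sqrt\rho\,\nu(Z)\|=O(1/D)$. The norm in the last line of (7) is $O(D^{-1/2})$. Replacing $(1-q/2)Z$ by $\sqrt\rho\,\nu(Z)$ therefore changes its square by $O(D^{-3/2})$. Finally, $\rho/4\ge1/5$. ■

In the next two lemmas, $X$ is a centered Gaussian vector in any finite dimension, with covariance $\Sigma$ of trace one. We put $x_j=\sqrt{D\Sigma_{jj}}$. Then

$$\sum_jx_j^2=D,\qquad\sum_jx_j^4\le D^2\operatorname{tr}\Sigma^2,\qquad\|X-\nu(X)\|^2\le\operatorname{Var}|X|^2=2\operatorname{tr}\Sigma^2.\tag{8}$$

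We use the polynomial

$$\chi(x)=x^4-3x^2+2x=x(x+2)(x-1)^2,$$

which is nonnegative for $x\ge0$.

**Lemma 4** *Let $e=\|\operatorname{dist}(X,\lambda B_1)\|$, let $J\ge2$, and put $S=\{j:x_j\ge1/J\}$. Then*

$$\sum_{j\in S}x_j+J\sum_{j\notin S}x_j^2\le D+2JDe,\tag{9}$$

$$\sum_{j\in S}\chi(x_j)+(2J-3)\sum_{j\notin S}x_j^2\le D^2\operatorname{tr}\Sigma^2-D+4JDe.\tag{10}$$

*In particular, $\operatorname{tr}\Sigma^2\ge(1-8e)/D$.*

**Proof** The vector $u$ with entries $u_j=\min(1,Jx_j)\operatorname{sign}(X_j)$ has $|u_j|\le1$ and $|u|\le J\sqrt D$. Hence

$$\langle X,u\rangle\le\lambda+J\sqrt D\,\operatorname{dist}(X,\lambda B_1).$$

Take expectations, using $\mathbb E|X_j|=\mu x_j/\sqrt D$, $\lambda=\mu\sqrt D$ and $\mu>1/2$. This gives (9). Adding twice (9) to the inequality $\sum_{j\in S}x_j^4-3\sum_jx_j^2\le D^2\operatorname{tr}\Sigma^2-3D$ gives (10). The last assertion is the case $J=2$. ■

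**Lemma 5** *Fix $0<a<\kappa$. For all sufficiently large $\lambda$, every such $X$ satisfies*

$$\operatorname{tr}\Sigma^2+\tfrac15\,\mathbb E\operatorname{dist}(\nu(X),\lambda B_1)^2\ge\Delta(a).$$

**Proof** Put $\delta=a\sqrt{(\log D)/D}$. Suppose that the left side is below $(1+\delta)/D$ along a sequence with $D\to\infty$. By (8), $e=O(D^{-1/2})$. Lemma 4 then gives $\operatorname{tr}\Sigma^2\ge1/D-O(D^{-3/2})$, so

$$\mathbb E\operatorname{dist}(\nu(X),\lambda B_1)^2=O(\delta/D)=D^{-3/2+o(1)}.\tag{11}$$

We will contradict (11).

*The covariance is nearly a multiple of a coordinate projection.* Apply Lemma 4 with $J=\log D$. The right side of (10) is $O(J\sqrt D)$, and $\chi(x_j)\ge(2/J)(x_j-1)^2$ on $S$. Therefore

$$\sum_{j\notin S}x_j^2=O(\sqrt D),\qquad\sum_{j\in S}(x_j-1)^2=O(J^2\sqrt D),\qquad\sum_{j\in S}x_j\le D+O(J\sqrt D).$$

Let $\Sigma_S$ and $\Sigma_{S^c}$ be the two principal submatrices. Put $n=|S|$ and $B=(D\Sigma_S)^{1/2}$. Then $\operatorname{tr}B^2=D-O(\sqrt D)$ and $\operatorname{tr}B^4+D^2\operatorname{tr}\Sigma_{S^c}^2\le(1+\delta)D$. It follows that

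$$0\le\operatorname{tr}\chi(B)+D^2\operatorname{tr}\Sigma_{S^c}^2\le2\operatorname{tr}B-2D+\delta D+O(\sqrt D).$$

Both terms in the middle are nonnegative. Since $B_{jj}\le\sqrt{(B^2)_{jj}}=x_j$, we also have $\operatorname{tr}B\le D+O(J\sqrt D)$. Thus

$$\operatorname{tr}B\ge D-\delta D/2-O(\sqrt D),\qquad\operatorname{tr}\chi(B)+D^2\operatorname{tr}\Sigma_{S^c}^2=O(J\sqrt D).\tag{12}$$

These estimates yield

$$\begin{aligned}\|B-I\|_F^2&=\sum_{j\in S}(x_j-1)^2+2\Big(\sum_{j\in S}x_j-\operatorname{tr}B\Big)=O(J^2\sqrt D),\\\|B^2-I\|_F^2&=\operatorname{tr}\chi(B)+\|B-I\|_F^2=O(J^2\sqrt D).\end{aligned}\tag{13}$$

In particular, $n=\|I\|_F^2=(1+o(1))D$.

*The ℓ₁ constraint is violated too often.* Write $\sqrt D\,X_S=Bg$ with $g$ standard Gaussian in $\mathbb R^S$, enlarging the probability space if necessary. Define

$$Y=\langle Bg,\operatorname{sign}g\rangle-\frac{\mu D}2(1+|X|^2).$$

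By (12),

$$\mathbb EY=\mu(\operatorname{tr}B-D)\ge-\mu\delta D/2-O(\sqrt D).$$

Moreover, $Y-\mathbb EY=\sum_{j\in S}\xi(g_j)+Y'$, where $Y'$ is the centered version of

$$\langle(B-I)g,\operatorname{sign}g\rangle-\frac\mu2\,g^\top(B^2-I)g-\frac{\mu D}2|X_{S^c}|^2.$$

In the first term, the diagonal summands are independent, and off-diagonal summands belonging to different unordered pairs are uncorrelated. Its variance is therefore $O(\|B-I\|_F^2)$. The other two terms are Gaussian quadratic forms, with variances $O(\|B^2-I\|_F^2)$ and $O(D^2\operatorname{tr}\Sigma_{S^c}^2)$. By (12) and (13), $\operatorname{Var}Y'=O(J^2\sqrt D)$.

Chebyshev's inequality gives $\Pr(|Y'|>\sqrt D)=O(J^2D^{-1/2})$ and $\Pr(|X|>2)=O(1/D)$. Combining these bounds with Lemma 1,

$$\Pr\big(Y\ge2\sqrt D,\ |X|\le2\big)\ge D^{-a^2/(2\kappa^2)-o(1)}-O(J^2D^{-1/2})\ge D^{-1/2+c}$$

for some $c>0$, because $a<\kappa$.

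On this event, $1+|X|^2\ge2|X|$ implies

$$\sqrt D\,|X_S|_1\ge\langle Bg,\operatorname{sign}g\rangle\ge(\mu D+\sqrt D)|X|.$$

So the coordinates of $\nu(X)$ in $S$ have ℓ₁ norm at least $\lambda+1$, and $\operatorname{dist}(\nu(X),\lambda B_1)^2\ge1/n$. The expectation in (11) is therefore at least $D^{-1/2+c}/n$, a contradiction. ■

**Lemma 6** *Fix $0<a<\kappa$, a sufficiently large $\lambda$, and $d_0=\lceil D^4\rceil$. There is $\tau>0$, independent of $m$, such that $\Lambda(F,G,Z)\ge\Delta(a)$ whenever $Z$ is $\tau$-flat and all values of $F$ and $G$ are feasible rows of (1) in $\mathbb R^{d_0}$.*

**Proof** We may assume that $\tau\le1/D$ and $\Lambda\le2/D$, so Lemma 3 applies. By convexity, $|M|_1\le\lambda$. Hence $\rho^{-1/2}M$ takes values in $\mathcal K=\lambda'B_1$, where $\lambda'=\lambda(1+CD^{-1/2})$ for an absolute constant $C$. Thus

$$\Lambda\ge\operatorname{tr}\Sigma^2+\tfrac15\mathbb E\operatorname{dist}(\nu(Z),\mathcal K)^2-O(D^{-3/2}).$$

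Let $X$ be centered Gaussian with covariance $\Sigma$. For small enough $\tau$, every $\tau$-flat $Z$ with $\rho\in[1/2,2]$ satisfies

$$\big|\mathbb E\operatorname{dist}(\nu(Z),\mathcal K)^2-\mathbb E\operatorname{dist}(\nu(X),\mathcal K)^2\big|\le D^{-2}.\tag{14}$$

Otherwise, take counterexamples with $\tau\to0$ and $D$ fixed. The dimension $d_0$ is then fixed, so $\Sigma$ converges along a subsequence. By the Lindeberg central limit theorem, $\rho^{-1/2}Z$ and $X$ converge in law to the same Gaussian, which has no atom at zero. The function $\operatorname{dist}(\nu(\cdot),\mathcal K)^2$ is bounded and continuous away from zero. The two expectations thus have the same limit, a contradiction.

Now apply Lemma 5 with $\lambda'$ and a constant strictly between $a$ and $\kappa$. Replacing $\lambda$ by $\lambda'$ changes $\Delta$ by only $O(D^{-3/2})$, and the larger constant absorbs all errors of that order. ■

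We can now prove Theorem 2.

**Proof** Apply Lemma 6 with some $a_1\in(a,\kappa)$, obtaining $\tau$. Let $V$ be a single point. Take $m=rb$, and divide the variables into $r=\lceil D^4\rceil$ blocks of size $b\ge\tau^{-2}$. Let $S_1,\dots,S_r$ be the block sums divided by $\sqrt b$, and let $\mathcal E$ be their span.

Since $\|PM\|\le1$, the function $PM$ is $\tau$-flat. By (4) and Lemmas 6 and 2,

$$\mathrm{OPT}_{\lambda,d}(A)\le1-\Delta(a_1)+3D^{-2}\qquad\text{for all }d.$$

On the other hand, $R=r^{-1/2}(S_1,\dots,S_r)$ satisfies $TR=R$, $\|R\|=1$ and $\|R-\nu(R)\|^2\le\operatorname{Var}|R|^2\le2/r$. Taking $F=G=\nu(R)$ gives

$$\mathrm{SDP}(A)\ge1-2\sqrt{2/r}\ge1-3D^{-2}.$$

The theorem follows because $a_1>a$. ■

### B.3 Proof of Theorem 3

An instance of Smooth Label Cover consists of a regular graph $(V,E)$ and maps $\pi_{ev}:[m]\to[m']$ for every edge $e$ and endpoint $v$. A labeling $(i_v)$ satisfies $e=vw$ if $\pi_{ev}(i_v)=\pi_{ew}(i_w)$. We use the following theorem of Guruswami et al. (2012), in the form of Briët, Regev and Saket (2017, Theorem 2.1 of the arXiv version).

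*For all $\zeta,\gamma>0$ there are constants $m,m'$, and a constant $\ell$ depending only on $\zeta$, for which it is NP-hard to distinguish satisfiable instances from NO instances, in which every labeling satisfies less than a $\zeta$ fraction of the edges. The instances have three properties:*

- *For every $v$ and $i\ne i'$, at most a $\gamma$ fraction of the edges at $v$ have $\pi_{ev}(i)=\pi_{ev}(i')$.*
- *Every fiber of every $\pi_{ev}$ has at most $\ell$ elements.*
- *Every vertex set of density $\delta$ spans at least $\delta^2|E|/2$ edges.*

Define $\mathcal E$ by the equations

$$\sum_{i\in\pi_{ev}^{-1}(j)}b_{v,i}=\sum_{i\in\pi_{ew}^{-1}(j)}b_{w,i}\qquad(e=vw\in E,\ j\in[m']).\tag{15}$$

We need one lemma, which is the decoding argument of Briët, Regev and Saket with vector coefficients.

**Lemma 7** *For all $\tau,\delta>0$ there are $\zeta,\gamma>0$ with the following property. In a NO instance, if vectors $b_{v,i}$ satisfy (15) and $\mathbb E_v\sum_i|b_{v,i}|^2\le1$, then $\max_i|b_{v,i}|\le\tau$ for all but a $2\delta$ fraction of the vertices.*

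**Proof** Put $\zeta=(\delta^2/4)(\delta\tau^2/4)^2$, which determines $\ell$. Put $p=16\ell^2/(\delta\tau^2)$ and $\gamma=\delta^2/(4p^2)$.

Suppose that the conclusion fails. By Markov's inequality, the set $V'$ of vertices with $\max_i|b_{v,i}|>\tau$ and $\sum_i|b_{v,i}|^2\le1/\delta$ has density at least $\delta$. For $v\in V'$, let

$$I_v=\{i:|b_{v,i}|\ge\tau/2\},\qquad I'_v=\{i:|b_{v,i}|\ge\tau/(4\ell)\}.$$

Their sizes are at most $4/(\delta\tau^2)$ and $p$. At most a $\gamma p^2$ fraction of the edges have an endpoint $v\in V'$ at which $\pi_{ev}$ is not injective on $I'_v$. Hence at least a $\delta^2/4$ fraction lie inside $V'$ and are injective in this sense at both ends.

Take such an edge $vw$ and a label $i$ with $|b_{v,i}|>\tau$. The sum over the fiber of $i$ has norm at least $3\tau/4$. By (15), so does the sum over the corresponding fiber at $w$. That fiber contains at most one element of $I'_w$, and its other elements contribute at most $\tau/4$. It therefore contains an element of $I_w$.

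Independent uniform labels from the sets $I_v$ now satisfy at least a $\zeta$ fraction of the edges in expectation, a contradiction. ■

We can now prove Theorem 3.

**Proof** Take $\tau$ from Lemma 6 with $a_1\in(a,\kappa)$, and apply Lemma 7 with $\delta=D^{-2}$. Form $A$ by (3) and (15). Since $m$ is constant, $A$ is a rational matrix computable in polynomial time.

If $(i_v)$ satisfies every edge, the scalar function $F(v,\omega)=G(v,\omega)=\omega_{i_v}$ belongs to $\mathcal E$ and has value 1. Hence $\mathrm{OPT}_{1,1}(A)=\mathrm{SDP}(A)=1$.

In a NO instance, take any feasible $F,G$ in dimension $d_0$. The coefficients of $Z=PM$ satisfy the hypotheses of Lemma 7, so $Z_v$ is $\tau$-flat for at least a $1-2\delta$ fraction of the vertices. At all other vertices, $\Lambda\ge0$. By (4) and Lemmas 6 and 2,

$$\mathrm{OPT}_{\lambda,d}(A)\le1-(1-2\delta)\Delta(a_1)+3D^{-2}\le1-\Delta(a)\qquad\text{for all }d.$$

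■

### B.4 Proof of Theorem 5

**Proof** For the ℓ₁ constraint, the algorithm is that of Theorem 1. For exact sparsity, use $n=k$ and $f=\nu$ in the same proof.

For the lower bounds, it suffices to prove Lemma 6 with the conclusion $\Lambda\ge(1-o(1))/D$, where now only $F$ is constrained. The proofs of Theorems 2 and 3 then apply unchanged.

Let $\mathcal K$ be $\lambda B_1$ or the set of $k$-sparse vectors, and assume $\Lambda\le2/D$. Lemma 3 gives

$$\Lambda\ge\operatorname{tr}\Sigma^2-O(D^{-3/2}),\qquad\|F-\nu(Z)\|=O(D^{-1/4}).$$

The proof of (14) applies to either set $\mathcal K$. Together with (8), it gives $e:=\|\operatorname{dist}(X,\mathcal K)\|=O(D^{-1/4})$. In the ℓ₁ case, Lemma 4 finishes the proof.

In the sparse case, put $\theta=D^{-1/8}$ and $\phi(x)=\mathbb E\min(x^2g^2/\theta^2,1)$, where $g$ is a standard Gaussian scalar. Every vector $y$ with at most $k=D$ nonzero entries satisfies

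$$\sum_j\min(DX_j^2/\theta^2,1)\le D+D|X-y|^2/\theta^2.$$

Hence $\sum_j\phi(x_j)\le D(1+e^2/\theta^2)=(1+o(1))D$.

For $x\ge\sqrt\theta$, we have $\phi(x)\ge\Pr(|g|\ge\sqrt\theta)\ge1-\sqrt\theta$. For $x<\sqrt\theta$, we have $\phi(x)\ge(1-\sqrt\theta)x^2/\theta$, because $\phi(x)/x^2$ is nonincreasing. In both cases, $\phi(x)\ge(1-\sqrt\theta)(2x^2-x^4)$ for large $D$. Summing and using (8),

$$D^2\operatorname{tr}\Sigma^2\ge\sum_jx_j^4\ge2D-(1+o(1))D.$$

Thus $\Lambda\ge(1-o(1))/D$. ■
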